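# Sign Sampling under Pure Differential Privacy: A Fisher-Information Limit That Squares the Error of the Logistic Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang, Hwang and Yang (2024) privatize SIGNSGD by adding Logistic noise to an $\ell_2$-clipped gradient, and observe that this provides pure differential privacy. We ask: "*How accurate can a sign vector be under this guarantee, if any sampler is allowed?*" We determine the exact high-dimensional optimum for gradients with i.i.d. log-concave coordinates, for every finite output alphabet and every coordinatewise loss. Pure privacy constrains every input and output, yet it turns out to cost exactly as much as one constraint on *average* Fisher information. For strong gradients on which the Logistic mechanism gets a fraction $\eta$ of the signs wrong, the optimal fraction is about $0.714\,\eta^2$. No additive noise, however correlated, improves on $\eta$ by more than a constant factor. We also give a simple sampler that attains the order $\eta^2$.

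## 1. Introduction

Private SIGNSGD releases one randomized bit for each of the $N$ gradient coordinates (Jin et al., 2020). Jang et al. (2024) treat this release as a *sign sampling problem* on $\{-1,1\}^N$. They apply the exponential mechanism with a linear score and show that it amounts to adding Logistic noise. One advantage they point out is that the result satisfies $(\epsilon,0)$-differential privacy (DP). With clipping threshold $C$, the required noise scale is $C\sqrt N/\epsilon$ (their Remark 3.2).

This scale is set by the least likely output, in which every sign is wrong. When the gradient is strong, however, only a few signs are in doubt. This suggests the following question:

"*What is the best solution of the sign sampling problem under pure DP?*"

We show that the uncertain coordinates can receive essentially the whole budget. The sampler that achieves this remains private on every input. Assumptions on the gradient are used only to measure accuracy.

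**Novelty** Fisher information has served as a measure of leakage (Hannun et al., 2021), and Fisher information and scores yield lower bounds for private estimation (Barnes et al., 2020; Cai et al., 2023). Guo et al. (2023) use its supremum over inputs in the Rényi accounting of one-bit compression. Our main step goes in the other direction, from an *average* Fisher bound to worst-case pure DP with no loss in the constant. To our knowledge, neither this step nor the resulting optimum was known.

**Summary of our findings**

- **Exact limit.** The optimal risk converges to the value of a one-dimensional convex program (Theorem 3.2). This covers $n$-bit outputs as well as signs. For bounded losses, the sampler need not know the distribution of the gradient.
- **Squared error rate.** If a gradient coordinate has density $f$ and $h=f(0)C\sqrt N/\epsilon$ is small, the optimal sign error is asymptotically $(4-2\sqrt2)^2h^2$. The Logistic mechanism gives $(2\log 2)h$ (Theorem 3.6).
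- **Limits of additive noise.** Every additive-noise or coordinatewise sampler has error of order at least $h$ (Theorem 3.7).
- **A simple sampler.** Logistic noise added to the signed square of the gradient, at one random scale, has error $O(h^2+1/N)$ in every dimension (Theorem 3.8).

## 2. Backgrounds and Related Works

### 2.1. Differential Privacy

Let $g\in\mathbb R^N$ be a sum of gradients clipped to Euclidean norm $C$. Let $\mathcal A$ be an alphabet with $m\ge2$ elements. A *sampler* is a Markov kernel $M(v\mid g)$ with $v\in\mathcal A^N$.

**Definition 2.1.** The sampler is $\epsilon$-DP if $M(v\mid g)\le e^\epsilon M(v\mid g')$ for all $v$ and all $\|g-g'\|\le C$.

From now on, we write samplers as functions of the normalized gradient
$$x=\frac{\epsilon}{C\sqrt N}\,g .$$

**Definition 2.2.** The sampler is *$(L,b)$-regular* if $M(v\mid x)\le e^{L\|x-y\|+b}M(v\mid y)$ for all $v,x,y$.

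Adjacent normalized inputs are within distance $\epsilon/\sqrt N$, and any $x,y$ are joined by $\lceil\sqrt N\|x-y\|/\epsilon\rceil$ such steps. Hence
$$(\sqrt N,0)\text{-regular}\ \Longrightarrow\ \epsilon\text{-DP}\ \Longrightarrow\ (\sqrt N,\epsilon)\text{-regular}. \tag{1}$$
For a regular sampler, an output with probability zero at one input has probability zero at all inputs. We discard such outputs.

### 2.2. Representative Sign Samplers

The **Logistic mechanism** outputs $\operatorname{sign}(x+\xi)$, where $\xi$ has independent standard Logistic coordinates. The **$K$-norm mechanism** (Hardt & Talwar, 2010) for the Euclidean ball uses noise with density proportional to $e^{-\sqrt N\|\xi\|}$ instead.

We call a sampler *local* if the law of its $i$-th output depends on $x$ only through $x_i$. Coordinatewise samplers are local. So is $\operatorname{sign}(x+\xi)$ for every data-independent random vector $\xi$.

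The **inverse sensitivity mechanism** (Asi & Duchi, 2020) is an exponential mechanism (McSherry & Talwar, 2007) that scores an answer by the distance to an input for which it is correct. Algorithm 1 below specializes this recipe to signs. The idea of paying only for borderline answers also underlies target charging (Cohen & Lyu, 2023).

Under other privacy notions, Wei et al. (2026) study the high-dimensional optimality of Gaussian noise among additive mechanisms. Harrison & Manurangsi (2026) find a numerical separation between additive and non-additive partition selection.

### 2.3. Risk

Let $X$ have i.i.d. coordinates with density $\mu$, and let $V\sim M(\cdot\mid X)$. For a loss with $\ell(\cdot,a)\in L^1(\mu)$ for each $a$, put
$$R_N(M;\mu)=\frac1N\sum_{i=1}^N\mathbb E\,\ell(X_i,V_i).$$
The objective of Jang et al. corresponds to $\ell(x,a)=-ax$. The *sign error* is $\ell(x,a)=\mathbf 1\{ax<0\}$.

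Throughout, $Z$ is an independent standard Gaussian vector and $\varphi_\sigma$ is the density of $\sigma Z$, in the appropriate dimension. Logarithms are natural.

## 3. Main Results

### 3.1. Motivation: Worst-Case and Average Scores

A smooth $(\sqrt N,0)$-regular sampler satisfies $\|\nabla_x\log M(v\mid x)\|^2\le N$ at every pair $(x,v)$. Averaging over $(X,V)$ gives a much weaker condition, which can be stated for one coordinate.

**Definition 3.1.** A *response curve* is a family $F=(F_a)_{a\in\mathcal A}$ of positive $C^1$ functions on $\mathbb R$ with bounded derivatives and $\sum_aF_a=1$. Define
$$J_\mu(F)=\int\sum_a\frac{(F_a')^2}{F_a}\,d\mu,\qquad R_\mu(F)=\int\sum_aF_a\,\ell(\cdot,a)\,d\mu,$$
$$R^*(\mu)=\inf\{R_\mu(F):J_\mu(F)\le1\}. \tag{2}$$

### 3.2. Pure Privacy as a Fisher Constraint

For log-concave $\mu$, the averaging loses nothing in the limit.

**Theorem 3.2** (Exact limit). *Let $\mu$ be a log-concave density, and let $\epsilon=\epsilon_N>0$ satisfy $\epsilon_N/N\to0$. Then*
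$$\lim_{N\to\infty}\ \inf_{M\ \epsilon\text{-DP}}R_N(M;\mu)=R^*(\mu).$$
*If $\ell$ is bounded, a single sequence of $\epsilon_N$-DP samplers attains this limit for every log-concave $\mu$.*

For example, the curve $F_1(x)=1/(1+e^{-2x})$ has $J_\mu(F)=4\int F_1F_{-1}\,d\mu<1$. So for every such $\mu$ and every loss, the optimal sampler at budget $\epsilon$ asymptotically matches or beats the Logistic mechanism at budget $2\epsilon$.

### 3.3. Proposed Method: The Envelope Sampler

We start from the product sampler $F^\otimes(v\mid z)=\prod_iF_{v_i}(z_i)$, keep only its typical input–output pairs, and extend it to all inputs. Borgs et al. (2018) extend private algorithms at the price of doubling $\epsilon$, because the normalizing constant depends on the input. Two lemmas let us avoid this factor. The first shows that a small amount of noise removes the slack $b$.

**Lemma 3.3** (Smoothing). *Let $M$ be $(L,b)$-regular, $\sigma>0$, and $X\sim\mu^{\otimes N}$ with $\mu$ log-concave. Then*
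$$M_1(v\mid x)=\mathbb E\,M(v\mid x+\sigma Z),\qquad M_2(v\mid y)=\mathbb E[M(v\mid X)\mid X+\sigma Z=y]$$
*are smooth and $(L+\sqrt{2b}/\sigma,\,0)$-regular.*

It therefore suffices to control the normalizing constant up to a factor $e^{o(N)}$. The second lemma provides this control.

**Lemma 3.4** (Domination). *Let $\nu=\mu*\varphi_\sigma$ with $\mu$ log-concave, and let $F$ be a response curve bounded away from zero. For each $t>0$ there are probability vectors $F^t(y)$ on $\mathcal A$ and a bounded function $c_t$ such that*
$$F_a(z)\le F^t_a(y)\exp\Big(c_t(z,a)+\frac{(z-y)^2}{2t}\Big)\quad\text{for all }z,y,a, \tag{3}$$
$$\int\sum_aF_a\,c_t(\cdot,a)\,d\nu\le\frac t2J_\nu(F). \tag{4}$$

To interpret the lemma, take scalars $Y\sim\nu$ and $V\sim F(Y)$, and let $Y'$ be any real random variable coupled with them. Taking logarithms and expectations in (3), and then optimizing $t$, gives
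$$I(Y;V)-I(Y';V)\le\sqrt{J_\nu(F)\,\mathbb E(Y-Y')^2}.$$
This is a mutual-information version of the HWI inequality (Otto & Villani, 2000; Bobkov et al., 2001) in which the law of $Y'$ is unrestricted. The case of constant $Y'$ follows from Aras et al. (2019).

**Definition 3.5** (Envelope sampler). Take $F,\sigma,\nu$ as in Lemma 3.4, a number $S\in(0,1)$ with $J_\nu(F)\le S^2$, and $\delta>0$. Put
$$\theta=\frac{1-S}{2},\qquad n=\Big\lceil\frac{\log m}{S^2\delta}\Big\rceil,\qquad \mathcal T=\{\delta,2\delta,\dots,n\delta\}.$$
Call $(z,v)\in\mathbb R^N\times\mathcal A^N$ *typical* if
$$\frac1N\sum_i\ell(z_i,v_i)\le R_\nu(F)+\delta,\qquad \frac1N\sum_ic_t(z_i,v_i)\le\frac{tS^2}2+\delta\quad\text{for all }t\in\mathcal T. \tag{5}$$
With $\sup\emptyset=0$, define
$$q_r(v\mid y)=\sup_{z:\,(z,v)\text{ typical}}F^\otimes(v\mid z)\,e^{-r\sqrt N\|y-z\|},$$
$$M_0(v\mid y)=\frac{q_{S+\theta}(v\mid y)+m^{-N}e^{-\delta N}}{W(y)}, \tag{6}$$
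where $W(y)$ normalizes. On input $x$, the envelope sampler draws from $M_0(\cdot\mid x+\sigma Z)$.

### 3.4. Theoretic Analysis of the Sign Error

In this subsection, $\mathcal A=\{-1,1\}$ and $\ell$ is the sign error.

**Optimal accuracy** Program (2) has explicit asymptotics when the gradient is strong.

**Theorem 3.6** (Squared error rate). *Let $\mu$ be log-concave with $0$ in the interior of its support, and let $\kappa=(4-2\sqrt2)^2$. Then $R^*(\mu)\le\kappa\|\mu\|_\infty^2$. For $\mu_\tau(x)=\mu(x/\tau)/\tau$ and $h=\mu_\tau(0)$,*
$$R^*(\mu_\tau)=(\kappa+o(1))\,h^2\qquad(\tau\to\infty).$$

By dominated convergence, the Logistic mechanism has error
$$\eta=\int\frac{\mu_\tau(x)}{1+e^{|x|}}\,dx\sim(2\log2)\,h.$$
Thus $R^*(\mu_\tau)/\eta^2\to\kappa/(2\log2)^2\approx0.714$.

**Additive noise** A different noise distribution cannot close this gap.

**Theorem 3.7** (Local samplers). *Let $\epsilon_N/N\to0$. For any density $\mu$ and any local $\epsilon_N$-DP samplers $M_N$,*
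$$\liminf_{N\to\infty}R_N(M_N;\mu)\ge\frac16\inf_{|x|\le1/2}\mu(x).$$

For $\mu_\tau$, the right side is $(1/6+o(1))h$.

**A simple sampler** The order $h^2$ needs only one shared random scalar.

> **Algorithm 1**
> 1. Draw $t>0$ with density proportional to $t^{-3/2}e^{-N/(16t)}\prod_i(1+e^{-tx_i^2})$. Keep $t$ secret.
> 2. Output $v_i=\operatorname{sign}(t\,x_i|x_i|+\xi_i)$, with independent standard Logistic $\xi_i$.

The unnormalized density in Line 1 takes $O(N)$ operations to evaluate.

**Theorem 3.8.** *Algorithm 1 is $\epsilon$-DP. If the coordinates of $X$ are independent with densities bounded by $h$, its expected fraction of wrong signs is at most $8\pi e\,h^2+(2\log2)/N$.*

## 4. Numerical Illustration

Table 1 evaluates the formulas for $\mu=\mathcal N(0,\tau^2)$ as $N\to\infty$. Each coordinate of the $K$-norm noise tends to $\mathcal N(0,1)$, so its sign error tends to $\arctan(1/\tau)/\pi$.

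*Table 1. Limiting sign error at equal $\epsilon$.*

| $\tau$ | Logistic | $K$-norm | Optimal |
|---|---|---|---|
| 10 | 5.5% | 3.2% | ≤ 0.22% |
| 30 | 1.8% | 1.1% | ≤ 0.025% |
| 100 | 0.55% | 0.32% | ≤ 0.0022% |

## 5. Discussion

**Shape vs. scale** For strong gradients, a Logistic curve of width $w\ll\tau$ has error about $(2\log 2)hw$ and Fisher information about $h/w$. At $w\approx h$ its error is about $1.386h^2$, against the optimal $\kappa h^2\approx1.373h^2$. The shape proposed by Jang et al. is therefore about 1% from optimal. Almost all of the loss comes from the scale that independent noise requires.

**Log-concavity** Theorem 3.2 fails for general densities. If $\mu$ is uniform on $\{1/16\le|x|\le1/8\}$, a curve can switch signs inside the gap at no Fisher cost, so $R^*(\mu)=0$. Yet inequality (10) in Appendix E shows that every private sampler has sign error at least $1/4-o(1)$.

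**Scope** The results concern one release, and the usual composition and subsampling rules for pure DP apply to it. Large gains require gradient coordinates above $C\sqrt N/\epsilon$. We do not claim that pure DP matches approximate DP in training, or that the envelope sampler is efficient.

## 6. Conclusion

For i.i.d. log-concave gradient coordinates, the high-dimensional cost of pure DP is exactly an average Fisher-information constraint. For strong gradients, the optimal sign error is of the order of the square of the Logistic mechanism's error, which no additive noise can reach.

**Future works** It remains open to attain $R^*(\mu)$ in near-linear time and to find the limit for general densities.

## A. Proof of Lemma 3.3

**Both kernels are $(L,b)$-regular.** For $M_1$, use the same $Z$ at both inputs.

For $M_2$, consider the scalar posterior $\rho_y(x)\propto\mu(x)\varphi_\sigma(x-y)$, and let $d>0$. The ratio $\rho_{y+d}(x)/\rho_y(x)$ increases in $x$. The ratio $\rho_y(x-d)/\rho_{y+d}(x)$ is proportional to $\mu(x-d)/\mu(x)$, which is nondecreasing, with values in $[0,\infty]$, by log-concavity. Hence $\rho_{y+d}$ lies stochastically between $\rho_y$ and the translate of $\rho_y$ by $d$.

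The quantile coupling therefore moves each point by at most $d$. Applied to each coordinate, it couples the posteriors at $y,y'\in\mathbb R^N$ within distance $\|y-y'\|$. This gives the regularity of $M_2$.

**Removing $b$.** For bounded $k\ge0$ that is not almost everywhere zero, $\log(k*\varphi_\sigma)+\|\cdot\|^2/(2\sigma^2)$ is a log-Laplace transform, so it is smooth and convex. Moreover,
$$\log M_2(v\mid\cdot)=\log\big((M(v\mid\cdot)\mu^{\otimes N})*\varphi_\sigma\big)-\log(\mu^{\otimes N}*\varphi_\sigma),$$
and $\mu^{\otimes N}*\varphi_\sigma$ is log-concave. So for $u=\log M_j(v\mid\cdot)$, $j=1,2$, the function $u+\|\cdot\|^2/(2\sigma^2)$ is smooth and convex.

A step of length $d$ in the direction of $\nabla u(x)$ now gives
$$d\,\|\nabla u(x)\|-\frac{d^2}{2\sigma^2}\le Ld+b.$$
Dividing by $d$ and optimizing yields $\|\nabla u\|\le L+\sqrt{2b}/\sigma$. □

## B. Proof of Lemma 3.4

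Write $\nu=e^{-U}$. By the facts used in Appendix A, $U$ is smooth and $0\le U''\le\sigma^{-2}$. Let $P_t$ be the Markov semigroup generated by $\mathcal Lu=u''-U'u'$. It is self-adjoint on $L^2(\nu)$, with Dirichlet form $\int u'w'\,d\nu$ on $H^1(\nu)$.

We use the Harnack inequality of Wang (1997); see also Bakry et al. (2014, Section 5.6). For convex $U$ and bounded $f\ge0$, it states that
$$(P_tf(z))^2\le P_t(f^2)(y)\,e^{(z-y)^2/(2t)}. \tag{7}$$

Set $f_a=\sqrt{F_a}$ and
$$F_a^t=P_tF_a,\qquad c_t(z,a)=2\log\frac{f_a(z)}{P_tf_a(z)}.$$
Then $\sum_aF^t_a=1$, and $c_t$ is bounded because $f_a$ is bounded away from zero. Inequality (3) is (7) with $f=f_a$.

For (4), we use a calculation of Donsker & Varadhan (1975). Fix $f=f_a\in H^1(\nu)$ and put $u_s=P_sf$, so that $\inf f\le u_s\le1$. The map $s\mapsto u_s$ is continuous in $L^2(\nu)$ on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. For $s>0$, the function $u_s$ is in the domain of $\mathcal L$, and $f^2/u_s\in H^1(\nu)$. Therefore
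$$\frac d{ds}\int f^2\log u_s\,d\nu=-\int\Big(\frac{f^2}{u_s}\Big)'u_s'\,d\nu=\int\Big[\Big(\frac{fu_s'}{u_s}\Big)^2-2f'\,\frac{fu_s'}{u_s}\Big]d\nu\ge-\int(f')^2d\nu.$$
Integrating over $[0,t]$ gives
$$\int F_a\,c_t(\cdot,a)\,d\nu\le2t\int(f_a')^2d\nu=\frac t2\int\frac{(F_a')^2}{F_a}\,d\nu.$$
Summing over $a$ proves (4). □

## C. Proof of Theorem 3.2

Replacing $\ell$ by $\tilde\ell$ changes the risk of every sampler and every curve by at most $\int\max_a|\ell-\tilde\ell|\,d\mu$. Bounded Lipschitz functions are dense in $L^1(\mu)$. In C.1 and C.2 we may thus assume, after an affine change, that $0\le\ell\le1$ and that each $\ell(\cdot,a)$ is $\Lambda$-Lipschitz.

We also use the following immediate bound, valid for $0<\lambda<1$:
$$J_\mu\big((1-\lambda)F+\lambda/m\big)\le(1-\lambda)J_\mu(F). \tag{8}$$

### C.1. Lower bound

Let $M$ be $\epsilon$-DP and $V\sim M(\cdot\mid X)$. Put $\sigma=(\epsilon/N)^{1/4}$, $Y=X+\sigma Z$ and $\nu=\mu*\varphi_\sigma$. The law of $V$ given $Y$ is $M_2$. By (1) and Lemma 3.3,
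$$\|\nabla\log M_2\|\le\sqrt N\,(1+\sqrt2\sigma).$$

Define
$$G_a(u)=\frac1N\sum_i\Pr(V_i=a\mid Y_i=u)=\frac1N\sum_i\sum_{v:\,v_i=a}\mathbb E\,M_2(v\mid Y_1,\dots,Y_{i-1},u,Y_{i+1},\dots,Y_N).$$
The gradient bound allows differentiation under the expectation. Cauchy–Schwarz, with the convention $0/0=0$, gives
$$J_\nu(G)\le\frac1N\,\mathbb E\|\nabla\log M_2(V\mid Y)\|^2\le(1+\sqrt2\sigma)^2.$$
Cauchy–Schwarz also gives $J_\mu(G*\varphi_\sigma)\le J_\nu(G)$.

Let $1-\lambda=(1+\sqrt2\sigma)^{-2}$ and $F=(1-\lambda)\,G*\varphi_\sigma+\lambda/m$. By (8), $F$ is a response curve with $J_\mu(F)\le1$. Hence
$$\begin{aligned}R^*(\mu)&\le\lambda+\mathbb E\sum_aG_a(Y_1)\,\ell(X_1,a)\\&\le\lambda+\Lambda\sigma+\frac1N\sum_i\mathbb E\,\ell(Y_i,V_i)\ \le\ R_N(M;\mu)+\lambda+2\Lambda\sigma.\end{aligned}$$
Both $\lambda$ and $\sigma$ tend to zero, and neither depends on $M$.

### C.2. Upper bound

Fix $\gamma>0$. By (8), there is a curve $F$ bounded away from zero with $J_\mu(F)<1$ and $R_\mu(F)<R^*(\mu)+\gamma$. The integrands of $J$ and $R$ are bounded and continuous. So for small $\sigma$, the density $\nu=\mu*\varphi_\sigma$ satisfies
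$$J_\nu(F)<1,\qquad R_\nu(F)+\Lambda\sigma<R^*(\mu)+\gamma.$$
Choose $S$ and $\theta$ as in Definition 3.5. Then choose $\delta$ so small that
$$\sqrt{8\delta}/\sigma\le\theta,\qquad \delta+3\Lambda\delta/\theta\le\gamma.$$
These parameters do not depend on $N$, which we take to be large.

**Step 1: The total mass is small at every input.** We claim that
$$\sum_vq_S(v\mid y)\le e^{2\delta N}\qquad\text{for all }y\in\mathbb R^N. \tag{9}$$
Let $(z,v)$ be typical, and put $d=\|y-z\|/\sqrt N$. If $d>Sn\delta$, then $F^\otimes(v\mid z)e^{-NSd}\le m^{-N}$ by the choice of $n$.

Otherwise, some $t\in\mathcal T$ has $|tS-d|\le\delta$. Since $t\ge\delta$,
$$\frac{tS^2}2+\frac{d^2}{2t}-Sd=\frac{(tS-d)^2}{2t}\le\frac\delta2.$$
Multiplying (3) over the coordinates and using (5), we obtain
$$F^\otimes(v\mid z)\,e^{-NSd}\le e^{3\delta N/2}\prod_iF^t_{v_i}(y_i).$$
Combining the two cases,
$$q_S(v\mid y)\le m^{-N}+e^{3\delta N/2}\sum_{t\in\mathcal T}\prod_iF^t_{v_i}(y_i).$$
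The right side sums over $v$ to $1+ne^{3\delta N/2}$, which proves (9).

**Step 2: Privacy.** By the triangle inequality, the logarithm of the numerator in (6) is $(S+\theta)\sqrt N$-Lipschitz. By (9) and $q_{S+\theta}\le q_S$,
$$e^{-\delta N}\le W(y)\le2e^{2\delta N}.$$
So $M_0$ is $((S+\theta)\sqrt N,4\delta N)$-regular. Since $S+\theta+\sqrt{8\delta}/\sigma\le1$, Lemma 3.3 shows that the envelope sampler $M$ is $(\sqrt N,0)$-regular. By (1), it is $\epsilon$-DP.

**Step 3: Accuracy.** For use in C.3, let $X$ have i.i.d. coordinates from any density $\mu'$ with $\|\mu'-\mu\|_1<\beta$. Put $Y=X+\sigma Z$, and let $V^\circ\sim F^\otimes(\cdot\mid Y)$.

Condition (5) involves finitely many bounded functions. Choose $\beta>0$ so small that their means at $(Y_1,V_1^\circ)$ are within $\delta/2$ of their values for $\mu'=\mu$. By (4) and Chebyshev's inequality, $(Y,V^\circ)$ is typical with probability $1-O(1/N)$, uniformly in $\mu'$.

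Taking $z=y$ in the definition of $q_{S+\theta}$ shows that
$$W(y)\ge\Pr\big((y,V^\circ)\text{ is typical}\mid Y=y\big).$$
By Markov's inequality, $W(Y)\ge1/2$ with probability $1-O(1/N)$.

Call $v$ *far* from $y$ if no typical pair $(z,v)$ has $\|y-z\|\le3\delta\sqrt N/\theta$. For such $v$,
$$q_{S+\theta}(v\mid y)\le e^{-3\delta N}q_S(v\mid y).$$
By (9), far outputs have total probability at most $4e^{-\delta N}$ whenever $W(y)\ge1/2$.

If the output $V\sim M_0(\cdot\mid Y)$ is not far from $Y$, then (5) and the Lipschitz bound give
$$\frac1N\sum_i\ell(X_i,V_i)\le R_\nu(F)+\delta+\Lambda\Big(\frac{3\delta}\theta+\frac{\sigma\|Z\|}{\sqrt N}\Big).$$
Therefore
$$R_N(M;\mu')\le R^*(\mu)+2\gamma+O(1/N),$$
uniformly in $\mu'$. Taking $\mu'=\mu$ and letting $\gamma\to0$ proves the limit.

### C.3. One sampler for all densities

Let $\ell$ be bounded, and let $r>R^*(\mu)$. Apply C.2 to a bounded Lipschitz approximation of $\ell$, shrinking $\beta$ if necessary. This gives $(\sqrt N,0)$-regular samplers whose risk is eventually at most $r$, uniformly on an open $L^1$ ball around $\mu$. For the finitely many small $N$, use the uniform sampler.

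For each rational $r$, these balls cover the set of log-concave $\mu$ with $R^*(\mu)<r$. Since $L^1$ is separable, countably many of them suffice. Enumerate the resulting sampler sequences, over all rational $r$, as $M^{(1)},M^{(2)},\dots$.

In dimension $N$, on input $y$, select the first $j\le N$ that minimizes the expected average loss of $M^{(j)}$ at $y$. With probability $1/N$, replace $j$ by a uniform index in $\{1,\dots,N\}$. Then run $M^{(j)}$ on $y$. Every index has probability at least $N^{-2}$, so this mixture is $(\sqrt N,2\log N)$-regular.

On input $x$, run the mixture on
$$Y=\frac{x}{1+\zeta}+N^{-1/4}Z,\qquad\zeta=2N^{-1/4}\sqrt{\log N}.$$
By Lemma 3.3, the resulting sampler is $(\sqrt N,0)$-regular.

Now let $X\sim\mu^{\otimes N}$ for any log-concave $\mu$, and fix a rational $r>R^*(\mu)$. The density of $Y_1$ tends to $\mu$ in $L^1$. It therefore eventually lies in one fixed ball chosen for $r$. By the selection rule, the expected average loss measured at $Y$ is at most $r+o(1)$.

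Finally, $\mathbb E\max_a|\ell(X_1,a)-\ell(Y_1,a)|\to0$, by Lipschitz approximation and the same $L^1$ convergence. The risk is thus at most $r+o(1)$. Letting $r\downarrow R^*(\mu)$ completes the proof. □

## D. Proof of Theorem 3.6

Let $p(x)$ be the probability of the wrong sign. It equals $F_{-1}(x)$ for $x>0$ and $F_1(x)$ for $x<0$. Then $p(0^+)+p(0^-)=1$, and
$$R_\mu(F)=\int p\,d\mu,\qquad J_\mu(F)=\int\frac{(p')^2}{p(1-p)}\,d\mu.$$
By rescaling, $R^*(\mu_\tau)=\inf\{R_\mu(F):J_\mu(F)\le\tau^2\}$.

**Upper bound.** Take
$$p(x)=\operatorname{sech}^2\big(\operatorname{arsinh}1+|x|/w\big).$$
Since $p(0)=1/2$, this defines a $C^1$ response curve. Direct calculation gives
$$\int p\,dx=(2-\sqrt2)w,\qquad\frac{(p')^2}{p(1-p)}=\frac{4p}{w^2}.$$
The choice $w=4(2-\sqrt2)\|\mu\|_\infty$ yields $J_\mu\le1$ and $R_\mu\le\kappa\|\mu\|_\infty^2$.

The density $\mu$ is bounded and continuous at $0$, so $R_\mu\sim(2-\sqrt2)w\mu(0)$ as $w\to0$. For any $\gamma>0$, the choice $w=4(1+\gamma)(2-\sqrt2)\mu(0)/\tau^2$ therefore has $J_\mu\le\tau^2$ for large $\tau$. Its error is $(1+\gamma+o(1))\kappa h^2$.

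**Lower bound.** We use the standard Cauchy–Schwarz bound for transition layers (Modica, 1987). Fix $r>0$ with $c=\min_{[-r,r]}\mu>0$. Consider a curve with $J_\mu\le\tau^2$ and error $R<rc$. By the upper bound, it suffices to treat curves with $R=O(\tau^{-2})$.

Each of $(0,r]$ and $[-r,0)$ contains a point where $p\le R/(rc)$. Integrating from $0$ to these two points,
$$\begin{aligned}\tau\sqrt R\ \ge\ \int\frac{|p'|}{\sqrt{1-p}}\,d\mu&\ge2c\Big(2\sqrt{1-\tfrac R{rc}}-\sqrt{1-p(0^+)}-\sqrt{1-p(0^-)}\Big)\\&\ge c\Big(4\sqrt{1-\tfrac R{rc}}-2\sqrt2\Big).\end{aligned}$$
Let $\tau\to\infty$, and then let $r\to0$, so that $c\to\mu(0)$. □

## E. Proof of Theorem 3.7

Let $M$ be any $\epsilon$-DP sampler. Fix $r\in[0,t]^N$, let $\omega$ be uniform on $\{-1,1\}^N$, and run $M$ on $x=(\omega_ir_i)_i$. By (1), $M(v\mid x)\le e^{tN+\epsilon}M(v\mid0)$. For $\lambda>0$, it follows that
$$\mathbb E\,e^{\lambda\langle\omega,V\rangle}\le e^{tN+\epsilon}(\cosh\lambda)^N\le e^{tN+\epsilon+\lambda^2N/2}.$$
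Applying Jensen's inequality and optimizing $\lambda$ gives
$$\frac1N\sum_i\Pr(V_i\ne\omega_i)\ge\frac12\Big(1-\sqrt{2t+2\epsilon/N}\Big). \tag{10}$$

If $M$ is local, its $i$-th error probability is a function $p_i(x_i)$. For $r=(t,\dots,t)$, the left side of (10) equals $\frac1{2N}\sum_i(p_i(t)+p_i(-t))$. Hence
$$R_N(M;\mu)\ge\inf_{|x|\le1/2}\mu(x)\int_0^{1/2}\Big(1-\sqrt{2t+2\epsilon/N}\Big)dt.$$
The integral tends to $1/6$. □

## F. Proof of Theorem 3.8

Let $D(v)=\{i:v_ix_i<0\}$ and $a=\sqrt N/2$. The identity
$$e^{-a\sqrt Q}=\frac a{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-a^2/(4t)}e^{-tQ}\,dt$$
shows that Algorithm 1 outputs $v$ with probability proportional to $e^{-a\|x_{D(v)}\|}$.

The norm $\|x_{D(v)}\|$ is the distance from $x$ to the closed orthant of $v$, so it is $1$-Lipschitz. The logarithms of the weights and of their sum are therefore $a$-Lipschitz. Thus the sampler is $(\sqrt N,0)$-regular, and hence $\epsilon$-DP.

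Almost surely no coordinate of $X$ vanishes, so outputs correspond bijectively to subsets $D$. The normalizing sum is at least $1$, from $D=\emptyset$. For a fixed set $D$ of size $k$,
$$\mathbb E\,e^{-a\|X_D\|}\le h^k\int_{\mathbb R^k}e^{-a\|u\|}\,du=\frac{h^k\,k!\,\pi^{k/2}}{a^k\,\Gamma(k/2+1)}.$$
Put $z=2h\sqrt{\pi eN}$. Using $\binom Nk\le N^k/k!$, we obtain
$$\mathbb E\,e^{|D(V)|/2}\le\sum_{k\ge0}\frac{z^k}{\Gamma(k/2+1)}=e^{z^2}(1+\operatorname{erf}z)\le2e^{z^2}.$$
By Jensen's inequality, $\mathbb E|D(V)|\le2\log2+8\pi eNh^2$. □
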